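\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmicx,algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}

\title{Ordered resampling for particle filtering:\\ exponential bias bounds and the cost of independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent and semi-independent resampling spend up to $N^2$ draws per time step on decorrelating $N$ particles. They leave the $1/N$ bias in place, and their independence is only conditional on the previous particles. In this paper we study what it costs to remove these two defects. For any hidden Markov model with bounded positive likelihoods and any fixed horizon, a scheme which keeps the particles in genealogical order has a bias exponentially small in $N$. It uses one forward pass and $4N$ draws per step, and has at most three times the usual asymptotic variance. If the normalized likelihood of future observations is at most $K$ over $T$ steps, the exponent is of order $N/(KT)$. For $K$ and $T$ above absolute constants, this order is optimal in the worst case among all algorithms which access the dynamics through the same number of simulations. With bounded likelihood ratios and an exponentially stable filter, the best worst-case time-uniform exponent is $\sqrt N$, up to logarithmic factors. If forgetting is also uniform in the starting state, then of order $\log N$ draws per particle give unconditionally i.i.d.\ samples of the filter, up to a vanishing total variation error. In the worst case this many draws are necessary for schemes which see only the weights.
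\end{abstract}

\section{Introduction and background}

Let $(x_t)_{t\ge1}$ be a hidden Markov chain on a standard Borel space, with initial law $f_1$ and transitions $f_t(\cdot|x_{t-1})$. The observations $y_1,y_2,\dots$ are fixed and regarded as part of the model. We write $g_t(x)=g_t(y_t|x)$, and we assume throughout that each $g_t$ is positive and bounded. Let $\Pi_t$ be the law of $x_{1:t}$ given $y_{1:t}$, let $\pi_t$ be its last marginal, and set
\[
Z_t=p(y_{1:t}),\qquad Z_0=1,\qquad
\beta_{s,t}(x)=p(y_{s:t}|x_s=x),\qquad
h_{s,t}=\frac{Z_{s-1}}{Z_t}\,\beta_{s,t}.
\]
The law of a variable $X$ is denoted by $\Law(X)$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

\subsection{The classical SIR algorithm}
\label{sec:sir}

At time $t$ the Sampling Importance Resampling (SIR) algorithm \cite{gordon} samples (\textsl{S.}) one child of each of its $N$ particles from $f_t$, weights (\textsl{W.}) the children by $g_t$, and resamples (\textsl{R.}) them multinomially. Another importance distribution fits the same description if one takes $(x_{t-1},x_t)$ as the state and the importance weight as $g_t$.

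The resampled paths estimate a moment $\Theta_t=\Pi_t(\varphi)$ with asymptotic variance $\sigma_t^2(\varphi)/N$, where \cite{delmoral,chopin}
\begin{equation}
\label{eq:sigma}
\sigma_t^2(\varphi)=\Pi_t(\bar\varphi^2)+\sum_{s=1}^t\Pi_t\big[h_{s,t}(x_s)\,(E_s\bar\varphi)^2\big].
\end{equation}
Here $\bar\varphi=\varphi-\Theta_t$, and $E_s$ is the conditional expectation given $x_{1:s}$ under $\Pi_t$. The particles are dependent, and none of them has exactly the target law. The bias is in general of order $1/N$, and it can grow linearly with the horizon \cite{delmoral,zhu}. Averaging independent runs does not reduce it. It is also the whole error when one wants a posterior sample rather than a moment.

\subsection{Independent and semi-independent resampling}

Lamberti, Petetin, Desbouvries and Septier attacked the dependence by giving each output its own freshly drawn support \cite{isir}, which takes $N^2$ draws. They then asked whether so many draws are needed, and introduced the semi-independent scheme \cite{sr}, in which each support is obtained from the preceding one by redrawing $k$ points. Given the previous particles, the variance decreases with $k$ and the mean does not depend on $k$ \cite[Prop.~1]{sr}. So the extra draws leave the one-step bias unchanged. Even for $k=N$, the outputs share ancestors and are independent only conditionally.

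To ask what the best possible rule can do, we need a general definition. A \emph{resampling scheme with budget $M$} makes at most $M$ draws at each time $t$. Each draw is from $f_1$ if $t=1$, and otherwise from $f_t(\cdot|x)$ for a particle $x$ drawn at time $t-1$. The scheme learns only the value of $g_t$ at each new particle. It chooses the parents, and the time-$t$ particles which it outputs, from the values learned so far and from independent randomness. Every particle carries its ancestral path. The three algorithms above have budgets $N$, $N^2$ and $N+(N-1)k$.

\subsection{Samplers which revisit the past}

High accuracy is available if old observations can be processed repeatedly. Iterated conditional SMC \cite{pmcmc} converges geometrically when the $h_{s,t}$ are bounded, at a rate free of the horizon if the number of particles is proportional to it \cite{alv}. It can also be turned into a perfect sampler \cite{ldl}. The backtracking walk of Sinclair and Jerrum \cite{sj,vgb} converges geometrically too. Golowich \emph{et al.}\ \cite{golowich} relate that walk to particle methods, obtain fast convergence by placing a particle filter inside a rejection loop, and show that some growth of the number of particles with the horizon is unavoidable. These samplers go back in time or restart, so they are not resampling schemes in the above sense.

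Several of our ingredients are known. The link between geometric branching and random walks is due to Harris \cite{harris}. For a single time step, geometric replication of weighted proposals is the self-regenerative sampler of \cite{sahu}. Independent splitting trees with levels fixed in advance are studied in \cite{botev}, with total variation bounds which are polynomial in the budget. The use of analyticity to limit fast simulation comes from \cite{nacu}.

\subsection{Scope of the paper}

We work under one of three assumptions, where $K,B\ge1$ and $0<\rho<1$.
\begin{itemize}
\item[(H1)] $h_{s,t}\le K$ for $1\le s\le t\le T$.
\item[(H2)] For all $s\le t$ and all $x,x'$, we have $\beta_{s,t}(x)\le K\beta_{s,t}(x')$ and $\|p(x_t|y_{s:t})-\pi_t\|\le B\rho^{t-s}$.
\item[(H3)] For all $s\le t$ and all $x,x'$, we have $\beta_{s,t}(x)\le K\beta_{s,t}(x')$ and
\[
\|p(x_t|x_s=x,y_{s:t})-p(x_t|x_s=x',y_{s:t})\|\le B\rho^{t-s}.
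\]
\end{itemize}
By averaging over $x$ and $x'$, (H3) implies (H2), and (H2) implies (H1) for every $T$. Assumption (H1), which is that of \cite{alv}, involves no mixing. For each finite $T$ it holds with some $K$ in every model with bounded likelihoods, such as the tracking model of \cite{sr}; $K$ is large when the observations are informative. Assumption (H3) holds when the transition densities and the likelihoods are uniformly bounded above and below \cite[Ch.~4]{cappe}.

In Section \ref{sec:ordered} we give a resampling scheme of linear cost whose bias decays exponentially under (H1). We show that no multi-pass algorithm improves the order of the exponent, and we treat the time-uniform problem under (H2). In Section \ref{sec:indep} we return to the question of \cite{sr}, and show that under (H3) the worst-case budget for unconditional independence is of order $N\log N$. All proofs are in the Appendices.

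\section{Ordered resampling}
\label{sec:ordered}

\subsection{A Markov chain across the particles}

The semi-independent scheme can be read as a Markov chain whose time is the index of the output. Each step copies part of the support and redraws the rest, and the invariant law is that of the proposals. We keep this copy-or-redraw structure but apply it to paths, so that the invariant law becomes the posterior.

Algorithm \ref{algo:ordered} differs from SIR in three ways. The weights are normalized by an independent pilot filter. The offspring numbers are geometric. Finally, the particles are stored in a list whose order is never changed, and the beginning of the list is not output. The budget is $4N$, and there is no parameter to tune.

\begin{algorithm}
\caption{Ordered resampling (iteration $t$)}
\label{algo:ordered}
\begin{algorithmic}
\State \textbf{Data:} a list $x_{t-1}^1,x_{t-1}^2,\dots$ of length at most $3N$; a separate SIR filter with $N$ particles (the pilot).
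\State Advance the pilot, and let $1/a_t$ be the mean of $g_t$ over its newly sampled particles.
\For{each index $i$ of the list}
\State \textbf{S.} $\tilde x_t^i\sim f_t(\cdot|x_{t-1}^i)$ \quad (if $t=1$, draw $3N$ particles from $f_1$);
\State \textbf{W.} $w^i=a_t\,g_t(\tilde x_t^i)$;
\State \textbf{R.} draw $m^i$ with $\Pr(m^i=j)=(w^i)^j/(1+w^i)^{j+1}$, $j\ge0$;
\EndFor
\State Write $m^1$ copies of $\tilde x_t^1$, then $m^2$ copies of $\tilde x_t^2$, and so on; keep at most the first $3N$ entries.
\State Output entries $N+1,\dots,2N$ (or the pilot's particles if the list is too short).
\end{algorithmic}
\end{algorithm}

The following exact property explains why the order matters.

\begin{proposition}
\label{prop:chain}
Fix $t$ and any numbers $a_1,\dots,a_t>0$. Set $\lambda_0=1$ and
\[
\lambda_s=a_1\cdots a_sZ_s,\qquad b_s=\frac{\lambda_t}{\lambda_{s-1}}h_{s,t}(x_s),\qquad
\gamma=\Big(1+\sum_{s=1}^t\sup b_s\Big)^{-1}.
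\]
Run steps (\textsl{S.}), (\textsl{W.}) and (\textsl{R.}) from an infinite initial list, without truncation. Then the paths $X^1,X^2,\dots$ of the list at time $t$ form a Markov chain which is reversible with respect to $\Pi_t$. On centered functions its spectrum lies in $[0,1-\gamma]$, and
\begin{equation}
\label{eq:mix}
\|\Law(X^{j+1})-\Pi_t\|\le\gamma^{-1/2}(1-\gamma)^j .
\end{equation}
\end{proposition}

So one forward pass produces, at every time, a run of a Markov chain Monte Carlo algorithm for the current posterior. An error of the pilot changes the speed of this chain and the length of the list, but not the invariant law.

\subsection{Performances vs. computational cost}

Let $\widehat\Theta_t$ be the mean of $\varphi$ over the $N$ output paths.

\begin{theorem}
\label{thm:upper}
There are absolute constants $C,c>0$ with the following property. Assume (H1), and let
\[
\varepsilon_N=CKT\exp\Big(-\frac{cN}{KT}\Big).
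\]
For every $t\le T$, every output path $X$ of Algorithm \ref{algo:ordered} at time $t$, and every $\varphi$ with $|\varphi|\le1$,
\begin{subequations}
\begin{align}
\|\Law(X)-\Pi_t\|&\le\varepsilon_N, \label{eq:bias}\\
\E(\widehat\Theta_t-\Theta_t)^2&\le\frac{3\,\sigma_t^2(\varphi)}{N}+4\varepsilon_N. \label{eq:mse}
\end{align}
\end{subequations}
\end{theorem}

Thus $O(KT\log(KT/\varepsilon))$ draws per step give bias $\varepsilon$, whereas the cost of SIR is proportional to $1/\varepsilon$. The variance is affected only by a constant factor. The next result shows that revisiting the past cannot improve the order of the exponent.

\begin{theorem}
\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. For all $K\ge15$ and $T\ge80$ there is a family of three-state models which satisfy (H1) and have the same likelihood functions. Consider any algorithm which learns the dynamics only by simulation, makes at most $Q$ draws in total, and outputs a state $X$. It may see the states, and may call the simulators at any states and times, in any order. Then for some model of the family
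\[
\|\Law(X)-\pi_T\|\ge c\exp\Big(-\frac{CQ}{KT^2}\Big).
\]
\end{theorem}

Algorithm \ref{algo:ordered} has $Q\le4NT$. Hence, once $N$ exceeds a large multiple of $KT\log(KT)$, the smallest worst-case bias at this cost is $\exp(-\Theta(N/(KT)))$, for one-pass and multi-pass algorithms alike. The bound concerns a budget which is never exceeded. It does not apply to the expected cost of a perfect sampler.

\subsection{A time-uniform version}
\label{sec:uniform}

For an unbounded horizon we use overlapping windows. Keep $4N$ independent trajectories of the hidden chain, which are never weighted. At each time $s=1,L+1,2L+1,\dots$, use their current states to start a new copy of Algorithm \ref{algo:ordered}, pilot included, and run that copy for $2L$ steps. At time $t$, output the particles of the oldest running copy. Its starting time satisfies $s=1$ or $t-s\ge L$, and its target is $p(x_t|y_{s:t})$. The total budget is $12N$.

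\begin{theorem}
\label{thm:uniform}
The constants $C,c>0$ below depend only on $(K,B,\rho)$.

(a) Assume (H2) and take $L=\lceil\sqrt N\rceil$. Every output $x_t^i$ of this scheme satisfies
\[
\sup_t\|\Law(x_t^i)-\pi_t\|\le Ce^{-c\sqrt N}.
\]
Under (H3), we also have $\sup_t\E(\widehat\Theta_t-\Theta_t)^2\le C/N$ for functions $\varphi$ of $x_t$ with $|\varphi|\le1$.

(b) Let $K\ge15$ and $M\ge C$. For every resampling scheme with budget $M$ there are a model satisfying (H2) and a time $t$ such that
\[
\|\Law(x_t^1)-\pi_t\|\ge\exp\big(-C\sqrt M\log^2M\big).
\]
\end{theorem}

So under (H2) the square root is not an artifact of the windows. The models used in (b) do not satisfy (H3) with fixed constants, and we do not know the optimal exponent in that smaller class.

\section{The cost of independence}
\label{sec:indep}

\subsection{Islands of adaptive size}

We now want the joint law of the $N$ outputs to be close to $\pi_t^{\otimes N}$. As in independent resampling, each output gets its own support. Here the support is a whole SIR filter, called an island \cite{verge}, run over a window of $2k$ steps. Accepting an island with probability proportional to its likelihood estimate removes its bias, provided that this estimate stays below a known bound. For islands of fixed size, the usual concentration bound (Lemma \ref{lem:pilot} below) guarantees this up to probability $e^{-k}$ with about $k^2$ particles. Algorithm \ref{algo:islands} uses only $O(k)$ particles on average, because it enlarges an island when its estimate approaches the bound. The constant $\Gamma$ depends on $(K,B,\rho)$.

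\begin{algorithm}
\caption{Independent particles (one window, with times relabeled $1,\dots,2k$)}
\label{algo:islands}
\begin{algorithmic}
\State Run a pilot SIR filter with $kN$ particles and likelihood estimates $\widehat Z_t^{\rm pil}$.
\For{each of $8N$ islands, run simultaneously with $d_1=1$, and each $1\le t\le2k$}
\State Resample and propagate $n_t=\lceil\Gamma k/d_t^3\rceil$ particles, and update the likelihood estimate $\widehat Z_t$;
\State $\widetilde W_t=\widehat Z_t/\widehat Z_t^{\rm pil}$, \quad $d_{t+1}=\min(d_t,2-\widetilde W_t)$;
\If{$d_{t+1}<1/k$}
\State discard the island;
\Else
\State with probability $\widetilde W_t/2$, offer one of its particles, chosen proportionally to $g_t$;
\EndIf
\EndFor
\State At each time, output the first $N$ offers.
\end{algorithmic}
\end{algorithm}

A window is started every $k$ steps from unweighted trajectories, as in Section \ref{sec:uniform}. If the islands of a window are about to exceed the budget, they are all stopped. Missing offers are replaced by particles of the pilot.

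\subsection{Performances vs. computational cost}

\begin{theorem}
\label{thm:indep}
(a) Assume (H3). There are constants $\Gamma,C,c>0$, depending only on $(K,B,\rho)$, such that for all integers $1\le k\le N^{1/7}$ this scheme, with budget $CkN$, satisfies
\[
\sup_t\|\Law(x_t^1,\dots,x_t^N)-\pi_t^{\otimes N}\|\le CNe^{-ck}.
\]

(b) For each large $N$ there are a model satisfying (H3) with $(K,B,\rho)=(12,2,3/4)$ and a time $t$ with the following property. Every resampling scheme with budget $M$, even one designed for this model, satisfies
\[
\|\Law(x_t^1,\dots,x_t^N)-\pi_t^{\otimes N}\|\ge1-\frac{CM}{N\log N}-o(1),
\]
where $C$ is absolute and the $o(1)$ depends only on $N$.
\end{theorem}

So $N^2$ draws are not needed. Under (H3), $O(\log N)$ draws per particle make the joint error smaller than any fixed power of $1/N$. With $o(\log N)$ draws per particle, the worst-case error tends to one. Part (b) concerns the whole class (H3): if the transition densities are bounded above and below, then a fixed accuracy is reached at linear cost by subsampling a larger SIR filter \cite{forget}.

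\section{Conclusion}

The $1/N$ bias is not an unavoidable feature of online particle filtering. With an external normalization and geometric offspring, the ordered particles form a Markov chain whose invariant law is the exact posterior. Under (H1) this gives an exponentially small bias at linear cost, with an exponent of optimal order in the worst case. Under (H3), unconditional independence up to a vanishing error has a worst-case price of order $\log N$ draws per particle for resampling schemes. Our results are theoretical, and the constants have not been optimized. The optimal time-uniform bias exponent under (H3) remains open.

\appendices

\section{Proof of Proposition \ref{prop:chain}}
\label{app:chain}

Call \emph{family} the set of time-$t$ entries descended from one initial particle. The list is a concatenation of i.i.d.\ families, some of them empty. Put $w_s=a_sg_s$. Since a particle $x$ at time $s$ has $w_s(x)$ copies on average, one family satisfies
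\begin{equation}
\label{eq:mean}
\E\sum_{X\in\text{family}}\varphi(X)=\lambda_t\Pi_t(\varphi).
\end{equation}

Generate the list depth first. At a particle $x_s$, toss a coin with success probability $w_s/(1+w_s)$ until the first failure. Each success creates a copy, whose descendants are generated before the next toss. Just after an entry with path $x_{1:t}$ has been written, the numbers of copies of $x_1,\dots,x_t$ still to come are independent geometric variables with means $w_s(x_s)$, whatever happened before. Hence $(X^j)$ is a Markov chain.

Let $R$ be the sub-Markov kernel which leads from an entry to the next entry of the same family. Let $\omega=1-R1$, and let $\nu$ be the law of the first entry of a nonempty family. The chain starts from $\nu$, and its kernel is $P\varphi=R\varphi+\omega\,\nu(\varphi)$.

Let $G=\sum_{j\ge0}R^j$. Then $G\varphi(x_{1:t})$ is the expected sum of $\varphi$ over the current entry and the later entries of its family. The remaining copies of $x_s$ contribute $a_s\cdots a_t\,\beta_{s,t}(x_s)E_s\varphi=b_sE_s\varphi$. Therefore, on bounded functions,
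\begin{equation}
\label{eq:green}
G=I+\sum_{s=1}^tb_sE_s .
\end{equation}
Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Pi_t)$. Since $b_s$ is a function of $x_s$, we have $\langle\varphi,b_sE_s\psi\rangle=\Pi_t[b_s\,E_s\varphi\,E_s\psi]$. So $G$ extends to a self-adjoint operator with spectrum in $[1,1/\gamma]$. From $G(I-R)=I$ we get $R=I-G^{-1}$, which is self-adjoint with spectrum in $[0,1-\gamma]$.

By \eqref{eq:mean}, $\nu G$ is proportional to $\Pi_t$. Hence $\nu(\varphi)$ is proportional to $\langle1,(I-R)\varphi\rangle=\langle\omega,\varphi\rangle$, and
\[
\frac{{\rm d}\nu}{{\rm d}\Pi_t}=\frac{\omega}{\Pi_t(\omega)},\qquad
P\varphi=R\varphi+\frac{\langle\omega,\varphi\rangle}{\Pi_t(\omega)}\,\omega .
\]
Thus $P$ is self-adjoint and nonnegative. If $\Pi_t(\varphi)=0$ and $\psi=\varphi-\nu(\varphi)$, expanding the inner product gives
\[
\langle\varphi,(I-P)\varphi\rangle=\langle\psi,(I-R)\psi\rangle\ge\gamma\langle\psi,\psi\rangle\ge\gamma\langle\varphi,\varphi\rangle .
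\]
This is the spectral bound. Finally $0\le\omega\le1$ and $\Pi_t(\omega)=\langle1,G^{-1}1\rangle\ge\gamma$. So ${\rm d}\nu/{\rm d}\Pi_t$ has $L^2$ norm at most $\gamma^{-1/2}$, whence \eqref{eq:mix}.

\section{Proof of Theorem \ref{thm:upper}}

\subsection{The pilot}

Consider an SIR filter whose size $n_r$ at time $r$ may depend on its past. It draws $n_r$ conditionally i.i.d.\ particles from $\widehat\pi_{r-1}f_r$ (from $f_1$ if $r=1$), with empirical measure $\eta_r$. It then sets $\widehat\pi_r\propto g_r\eta_r$ and $\widehat Z_r=\widehat Z_{r-1}\eta_r(g_r)$, with $\widehat Z_0=1$. For $r\le t$ define
\[
W_r=\widehat Z_r/Z_r,\qquad \xi_r=\eta_r-\widehat\pi_{r-1}f_r,\qquad V_r^t=W_{r-1}\,\eta_r(h_{r,t}),\qquad V_0^t=1 .
\]
The identity $\beta_{r-1,t}=g_{r-1}\,f_r\beta_{r,t}$ gives the usual martingale decomposition \cite{delmoral}
\begin{equation}
\label{eq:mart}
V_r^t-V_{r-1}^t=W_{r-1}\,\xi_r(h_{r,t}),\qquad V_t^t=W_t .
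\end{equation}
The same computation with $g_t\varphi$ in place of $g_t$ gives $\E[W_t\widehat\pi_t(\varphi)]=\pi_t(\varphi)$.

\begin{lemma}
\label{lem:pilot}
Under (H1), if $n_r=n$ for all $r$ and $0<\delta\le1$, then
\[
\Pr\Big(\max_{t\le T}|W_t-1|>\delta\Big)\le2T\exp\Big(-\frac{n\delta^2}{16KT}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Let $\tau$ be the first $r$ such that $|V_r^t-1|>\delta$ for some $t\in[r,T]$. For $r\le\min(\tau,t)$ we have $W_{r-1}\le2$ and $V_{r-1}^t\le2$. Given the past, $V_r^t$ is then a sum of $n$ i.i.d.\ terms in $[0,2K/n]$ with total mean at most $2$, so its variance is at most $4K/n$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the increment in \eqref{eq:mart} has conditional moment generating function at most $\exp(4Ku^2/n)$ for $|u|\le n/(2K)$. Apply Chernoff's bound to $V_{\min(\tau,t)}^t-1$ with $u=\pm n\delta/(8KT)$, and sum over $t$.
\end{IEEEproof}

In Algorithm \ref{algo:ordered} we have $\lambda_t=1/W_t$, where $W_t$ refers to the pilot. Take $\delta=1/10$. Outside an event of probability at most $2Te^{-N/(1600KT)}$, all the $\lambda_t$ lie in $[10/11,10/9]$. From now on we condition on such a pilot. Then $b_s\le\frac{11}9h_{s,t}$ and $\gamma\ge1/(3KT)$, for every $t\le T$.

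\subsection{The length of the list}

Let $m$ be the size of one family at time $t$. The number of its entries which are followed by at least $j$ others is $(m-j)_+$. By \eqref{eq:mean} and the Markov property,
\[
\E(m-j)_+=\lambda_t\langle1,R^j1\rangle\le\lambda_t(1-\gamma)^j .
\]
For every integer $m\ge0$,
\[
(1+u)^m=1+um+u^2\sum_{j\ge1}(1+u)^{j-1}(m-j)_+ .
\]
Hence $\E(1+u)^m\le\exp(\lambda_t(u+2u^2/\gamma))$ for $|u|\le\gamma/2$.

We may assume $N\ge5$. Let $n=\lfloor5N/2\rfloor$, and let $S_t$ be the total size of the first $n$ families at time $t$. Chernoff's bound with $u=\pm\gamma/100$ gives
\[
\Pr\big(|S_t-n\lambda_t|>n\lambda_t/20\big)\le2e^{-cN/(KT)} .
\]
So, outside an event of probability at most $2Te^{-cN/(KT)}$, we have $2N\le S_t\le3N$ for all $t\le T$. Build the truncated list as a prefix of the infinite one. When these inequalities hold, no descendant of the first $n$ initial particles is ever cut, and the output is $X^{N+1},\dots,X^{2N}$.

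\subsection{Bias and variance}

By \eqref{eq:mix} and the Markov property, the law of $(X^{N+1},\dots,X^{2N})$ is within $\sqrt{3KT}\,e^{-N/(3KT)}$ of that of the stationary chain. Adding the three errors proves \eqref{eq:bias}.

Since $\nu G$ is proportional to $\Pi_t$, we have $\nu(G\bar\varphi)=0$, and so $(I-P)G\bar\varphi=\bar\varphi$. Therefore $\sum_{j\ge0}\langle\bar\varphi,P^j\bar\varphi\rangle=\langle\bar\varphi,G\bar\varphi\rangle$, and all the terms of this series are nonnegative. By \eqref{eq:green}, $N$ times the variance of the stationary average is at most
\[
2\langle\bar\varphi,G\bar\varphi\rangle-\langle\bar\varphi,\bar\varphi\rangle
=\Pi_t(\bar\varphi^2)+2\sum_{s=1}^t\Pi_t[b_s(E_s\bar\varphi)^2]\le3\sigma_t^2(\varphi).
\]
The squared error never exceeds $4$, whence \eqref{eq:mse}.

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:uniform}}

\subsection{Theorem \ref{thm:uniform}(a)}

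The ratio bound in (H2) does not involve the initial law, so the model restricted to any window satisfies (H1). By Theorem \ref{thm:upper} with $T=2L$, the bias is at most $2CKLe^{-cN/(2KL)}+B\rho^L$. This is the first claim. Under (H3), within a window we have $|E_s\bar\varphi|\le2B\rho^{t-s}$. So \eqref{eq:sigma} is at most $1+4KB^2/(1-\rho^2)$, and the moment targeted by the window is within $2B\rho^L$ of $\Theta_t$. The second claim follows from \eqref{eq:mse}.

\subsection{A three-state family}

Let $J=K/3-1\ge4$ and $0<\alpha\le1/2$, and put $q(u)=(1+2u/T)/J$. The states are $*$, $0$ and $1$. With probability $1-\alpha$ the chain starts at $*$, which is absorbing. Otherwise $x_1,\dots,x_T$ are i.i.d.\ Bernoulli variables with parameter $q(u)$, and the chain then moves to $*$. The likelihoods are
\[
g_t(*)=2/K,\qquad g_t(0)=1/K,\qquad g_t(1)=(1+J)/K .
\]
A Bernoulli step has mean likelihood $(1+u/T)\,g_t(*)$. For $u\in[-1,1]$ the ratio $\beta_{s,t}(x)/\beta_{s,t}(x')$ is thus at most $e(1+J)\le K$, so (H1) holds. Moreover
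\[
\pi_T(\{0,1\})=\frac{\alpha A(u)}{1-\alpha+\alpha A(u)},\qquad A(u)=(1+u/T)^T .
\]

Consider an algorithm which makes at most $Q$ draws and whose error at time $T$ is at most $\varepsilon$ for all $u\in[-1,1]$. Let $F(u)$ be the probability that it outputs $0$ or $1$, and let
\[
D(u)=\frac{1-\alpha+\alpha A(u)}{\alpha}\,F(u)-A(u).
\]
Then $|D|\le3\varepsilon/\alpha$ on $[-1,1]$.

Fix the internal randomness of the algorithm, together with the coins which decide whether its initial draws are $*$. The algorithm is then a binary decision tree of depth at most $Q$ in the Bernoulli draws. So $F$ is a polynomial, and induction on the depth gives $|F(u)|\le(|q|+|1-q|)^Q$ for complex $u$.

Let $1\le r\le T/20$ and $|u|\le5r$. Then $1/(2J)\le{\rm Re}\,q\le3/8$ and $|{\rm Im}\,q|\le10r/(JT)$, so
\[
|q|+|1-q|\le1+\frac{({\rm Im}\,q)^2}{2\,{\rm Re}\,q\,(1-{\rm Re}\,q)}\le1+\frac{640\,r^2}{KT^2}.
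\]
Also $|A(u)|\le e^{5r}$. Hence $|D(u)|\le2\alpha^{-1}\exp\big(5r+640r^2Q/(KT^2)\big)$ on this disk.

Suppose now that $|D(u_0)|\ge1$ for some $u_0$ with $|u_0|\le r$. The map $u=(z+1/z)/2$ sends the circle $|z|=1$ onto $[-1,1]$, the circle $|z|=3r$ onto an ellipse which surrounds $u_0$, and the circle $|z|=9r$ into the disk $|u|\le5r$. By the maximum principle, $|D|\ge1$ somewhere on the middle curve. Hadamard's three-circle theorem then yields
\begin{equation}
\label{eq:circles}
\log\frac{\alpha}{3\varepsilon}\le\log(3r)\Big[\log\frac2\alpha+5r+\frac{640\,r^2Q}{KT^2}\Big].
\end{equation}

\subsection{Theorem \ref{thm:lower}}

Take $\alpha=1/2$, $r=4$ and $u_0=T(e^{{\rm i}\pi/T}-1)$. Then $|u_0|\le\pi$ and $A(u_0)=-1$, so $D(u_0)=1$. Inequality \eqref{eq:circles} gives the result.

\subsection{Theorem \ref{thm:uniform}(b)}

Take $T=\lceil\sqrt M\log M\rceil$, $\alpha=\rho^T/6$ and $Q=MT$. For $u\in[-1,1]$ and $s\le t\le T$, both $p(x_t|y_{s:t})$ and $\pi_t$ give mass at most $e\alpha/(1-\alpha)\le\rho^T$ to $\{0,1\}$. For $t>T$ both are concentrated at $*$. So (H2) holds.

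Let $u_0>0$ solve $A(u_0)=4M$, and let $r=2\log(4M)$. For large $M$ we have $u_0\le r\le T/20$ and $4\alpha M\le1$. In particular $q(u_0)$ is a probability. A resampling scheme can output $0$ or $1$ only if one of its at most $M$ initial draws differs from $*$. Hence $F(u_0)\le\alpha M$, and $D(u_0)\le2M-4M\le-1$. By \eqref{eq:circles},
\[
\log(1/\varepsilon)\le C\log(3r)\,\big(T+r^2M/T\big)\le C'\sqrt M\log^2M .
\]

\section{Proof of Theorem \ref{thm:indep}(a)}

Constants depend only on $(K,B,\rho)$. We may assume that $k$ exceeds a constant, since the bound is otherwise trivial. We work in one window of length $T=2k$; the symbols $\pi_t$, $Z_t$ and $h_{s,t}$ refer to the model restricted to that window.

For $r\le t\le T$, the ratio $h_{r,T}(x)/h_{r,t}(x)$ is the mean of $\phi/\pi_t(\phi)$ under $p(x_t|x_r=x,y_{r:t})$, where $\phi(x_t)=p(y_{t+1:T}|x_t)$. This function lies in $[0,K]$, so (H3) gives
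\begin{equation}
\label{eq:hdiff}
|h_{r,t}-h_{r,T}|\le K^2B\rho^{t-r}.
\end{equation}

Fix $\vartheta$ with $\max(\rho,3/4)<\vartheta<1$. We shall choose a small $\kappa\le1/3$, and then a large $\Gamma$. Let $\lambda_t=Z_t/\widehat Z_t^{\rm pil}$. By Lemma \ref{lem:pilot}, we have $|\lambda_t-1|\le\kappa/k$ for all $t\le T$, outside an event of probability at most $4ke^{-cN/k^2}$. We condition on such a pilot. Ignoring the budget for now, the islands are i.i.d.

\subsection{The weight of one island}

We use the notation of \eqref{eq:mart} for the island, and write $V_t=V_t^T$. Thus $\widetilde W_t=\lambda_tW_t$, with $\widetilde W_0=1$. Say that step $r$ is \emph{run} if the island has not been discarded before it. Then $d_r\ge1/k$, $W_{r-1}\le3$, and $V_r^t\le3K$ for $t\ge r$.

Let $\mathcal G$ be the event that, for every step $r$ which is run and every $t\in[r,T]$,
\[
|\xi_r(h_{r,T})|\le\kappa d_r,\qquad|\xi_r(h_{r,t}-h_{r,T})|\le\kappa d_r\rho^{t-r}.
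\]
We have $n_rd_r^2\ge\Gamma k$. Hoeffding's inequality, \eqref{eq:hdiff} and a union bound give $\Pr(\mathcal G^c)\le e^{-k}$ if $\Gamma$ is large enough.

We claim that on $\mathcal G$, for every step $t$ which is run,
\begin{equation}
\label{eq:slow}
|\widetilde W_t-V_t|\le C_1\kappa d_t\le d_t/12,\qquad d_{t+1}\ge\vartheta d_t,
\end{equation}
where $C_1=3/(1-\rho/\vartheta)+3K$. Suppose that this holds before time $t$. Then $d_r\le\vartheta^{r-t}d_t$ for $r\le t$. By \eqref{eq:mart},
\[
|W_t-V_t|=\Big|\sum_{r\le t}W_{r-1}\,\xi_r(h_{r,t}-h_{r,T})\Big|\le\frac{3\kappa d_t}{1-\rho/\vartheta}.
\]
Also $|\widetilde W_t-W_t|\le3K\kappa/k\le3K\kappa d_t$. This gives the first part of \eqref{eq:slow} for small $\kappa$. Since $|V_t-V_{t-1}|\le3\kappa d_t$, it follows that
\[
\widetilde W_t-\widetilde W_{t-1}\le(C_1+C_1/\vartheta+3)\,\kappa d_t\le(1-\vartheta)d_t
\]
for small $\kappa$. As $2-\widetilde W_{t-1}\ge d_t$, the second part follows.

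Let $d_*$ be the last value of $d$ which is computed, and let $1/k\le\delta\le1/4$. Let $\tau$ and $\tau'$ be the first times such that $d_{\tau+1}<4\delta$ and $d_{\tau'+1}<\delta$. On $\mathcal G\cap\{d_*<\delta\}$, \eqref{eq:slow} gives
\[
\widetilde W_\tau\le2-3\delta,\qquad\widetilde W_{\tau'}>2-\delta,\qquad d_{\tau'}\le d_\tau\le6\delta,
\]
and hence $V_{\tau'}-V_\tau\ge\delta$. After the stopping time $\tau$, and until the island is discarded, each increment of $V$ is a centered average of at least $\Gamma k/(64\delta^3)$ conditionally i.i.d.\ terms of range at most $3K$. There are at most $2k$ increments. By the maximal Azuma--Hoeffding inequality, $V$ gains $\delta$ after $\tau$ with probability at most $\exp(-\Gamma/(576K^2\delta))$. For $\Gamma\ge576K^2$ we conclude that
\begin{equation}
\label{eq:tail}
\Pr(d_*<\delta)\le e^{-k}+e^{-1/\delta}\le2e^{-1/\delta},\qquad1/k\le\delta\le1/4 .
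\end{equation}

\subsection{Budget and law of the outputs}

Let $Y$ be the largest value of $d_r^{-3}$ over the steps which are run. Then $1\le Y\le k^3$, and $\E Y\le C$ by \eqref{eq:tail}. An island makes at most $2\Gamma kY$ draws per step. By Hoeffding's inequality, the values of $Y$ for the $8N$ islands sum to at most $8N(\E Y+1)$, except with probability $e^{-16N/k^6}$. The pilots and the unweighted trajectories cost $O(kN)$ draws per step. So a budget $CkN$, with a fixed share for each of the two running windows, stops a given window with probability at most $e^{-16N/k^6}$.

Let $\mu$ be the sub-probability law of the offer of one island at time $t$. If a discarded island were continued with a single particle, we would have $\E[W_t\widehat\pi_t]=\pi_t$. Hence $\mu\le(\lambda_t/2)\pi_t$. Apply optional stopping to $V^t$ at the step where the island is discarded. By \eqref{eq:tail} with $\delta=1/k$, the missing mass is at most $(\lambda_t/2)\cdot3K\cdot2e^{-k}$. So $\mu$ has mass at least $1/4$, and its normalization is within $6Ke^{-k}$ of $\pi_t$.

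There are at least $N$ offers, except with probability $e^{-N/4}$. Given which islands make an offer, the offers are i.i.d.\ with this normalized law. Finally, the filter of the oldest running window is within $B\rho^k$ of the true filter. The total error is at most
\[
N\big(6Ke^{-k}+B\rho^k\big)+4ke^{-cN/k^2}+e^{-16N/k^6}+e^{-N/4}.
\]
Since $N\ge k^7$, this proves the claim.

\section{Proof of Theorem \ref{thm:indep}(b)}

\subsection{The model and a test}

Let $\theta=N^{-1/10}$ and $T=\lfloor10^{-3}\log N\rfloor$. A state consists of a sign $\zeta$ and, possibly, a tag $(\varsigma,r)$. At time $1$ the state is tagged, with $\varsigma$ a fair sign and $r$ independent and uniform on $[1/4,1/2]$. At each transition the tag is kept with probability $r$, and is otherwise lost forever. At each time, once the tag has been updated, a new sign $\zeta$ is drawn, with mean $\theta\varsigma$ if the state is tagged and $0$ otherwise. Up to a constant factor, which we omit, the likelihood is $g_t=1+\zeta/2$.

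We have $\beta_{s,t}(x)=g_s(x)\,\E(1+\theta\varsigma/2)^{\min(j,t-s)}$, where $j$ is the number of further steps for which the tag is kept ($j=0$ if $x$ is untagged). The expectation lies in $[1/2,2]$, so we can take $K=12$. For $t>s$, given $x_s$ and $y_{s:t}$, the state $x_t$ is tagged with probability at most $2(3/4)^{t-s}$, and otherwise it has a fixed law. So (H3) holds with the stated constants.

Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials for the law of $r$, and set
\[
\psi(r)=r^{1-T}\sum_{i<T}P_i(1)P_i(r).
\]
The sum reproduces the value at $1$ of any polynomial of degree less than $T$. Therefore
\begin{equation}
\label{eq:repro}
\E[\psi(r)\,r^{T-1+j}]=1,\qquad0\le j\le T-1 .
\end{equation}
We have $|P_i|\le\sqrt{2i+1}$ on $[1/4,1/2]$ and $|P_i(1)|\le\sqrt{2i+1}\,10^i$. So $|\psi|\le T^240^T\le N^{1/200}$ for large $N$.

Let $\varphi=\varsigma\psi(r)/\theta$ on tagged states and $\varphi=0$ on the others. Then $|\varphi|\le N^{1/8}$. By \eqref{eq:repro}, and since $Z_T=1+O(\theta T)$,
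\[
\pi_T(\varphi)=\frac{(1+\theta/2)^T-(1-\theta/2)^T}{2\theta Z_T}=\frac T2\,(1+o(1)).
\]
Let $\mathcal E$ be the event that no two of the $N$ outputs at time $T$ carry the same tag and that $\sum_i\varphi(x_T^i)\ge NT/3$. Tags have no atoms, so Chebyshev's inequality gives $\pi_T^{\otimes N}(\mathcal E)=1-o(1)$. It remains to show that for any resampling scheme with budget $M$,
\begin{equation}
\label{eq:goal}
\Pr(\mathcal E)\le\frac{16M}{NT}+o(1).
\end{equation}
We may assume $M\le N\log N$. The number of draws up to time $T$ is at most $Q=MT\le N\log^2N$.

\subsection{What the scheme knows}

The draws form a forest, with one tree $\F$ for each initial particle. Let $\mathcal D$ consist of the internal randomness of the scheme and all the signs $\zeta_v$. It determines the forest and the choice of the outputs. Since these choices depend only on observed quantities, they add no factor to the likelihood. So, given $\mathcal D$, the hidden variables of different trees are independent. In each tree their law is the prior law on that fixed tree, reweighted by
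\begin{equation}
\label{eq:lik}
\prod_{v\in\F,\ v\text{ tagged}}(1+\theta\varsigma\zeta_v).
\end{equation}

Define
\[
U_\F=\sum_{v\in\F}\big(\zeta_v-\theta\varsigma\mathbf 1_{v\text{ tagged}}\big),\qquad
U'_\F=\sum_{v\in\F,\ v\text{ tagged}}(\zeta_v-\theta\varsigma).
\]
Reveal the draws in the order in which they are made, and reveal the tag of each draw before its sign. Each new term is then conditionally centered, with variance at most one. Hence
\begin{equation}
\label{eq:energy}
\E\sum_\F U_\F^2\le Q,\qquad\E\sum_\F (U'_\F)^2\le Q .
\end{equation}

For each of the at most $N$ trees which contain an output, let $X_\F=\varsigma\psi(r)/\theta$ if one of its outputs is tagged, and $X_\F=0$ otherwise. Let $m_\F=\E[X_\F|\mathcal D]$. On $\mathcal E$ we have $\sum_i\varphi(x_T^i)=\sum_\F X_\F$. The conditional variance of the latter sum is at most $N^{5/4}$, so
\begin{equation}
\label{eq:conc}
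\sum_\F X_\F\le\sum_\F m_\F+N
\end{equation}
with probability $1-o(1)$.

\subsection{Three kinds of trees}

Let $\Delta=N^{1/50}$, and call a tree small if it has at most $\Delta$ nodes.

\emph{Small trees with one output.} The weight \eqref{eq:lik} equals $1+\theta\varsigma\sum_{v\text{ tagged}}\zeta_v+O(\theta^2\Delta^2)$. Under the prior, $\varsigma$ is symmetric and independent of $r$ and of the set of tagged nodes. So the normalizing constant is $1+O(\theta^2\Delta^2)$. Given $r$, the prior probability that the output and a node $v$ are both tagged is $r^{T-1+j}$, where $j\le T-1$ is the distance from $v$ to the ancestral line of the output. By \eqref{eq:repro},
\[
m_\F=\sum_{v\in\F}\zeta_v+O\big(N^{1/200}\theta\Delta^2\big)=U_\F+o(1),
\]
uniformly in $\F$. By the Cauchy--Schwarz inequality, these trees contribute at most $(N\sum_\F U_\F^2)^{1/2}+o(N)$ to $\sum_\F m_\F$.

\emph{Small trees with several outputs.} The weight \eqref{eq:lik} is $1+o(1)$. So, given $\mathcal D$, each such tree has two tagged outputs with probability at least $16^{-T}/2\ge N^{-1/4}$, independently of the other trees. If there are more than $\sqrt N$ such trees, then $\Pr(\mathcal E|\mathcal D)\le\exp(-N^{1/4})$. Otherwise they contribute at most $N^{5/8}$.

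\emph{Large trees.} There are at most $Q/\Delta$ of them. Let $S$ be the sum of $\zeta_v$ over the tagged nodes of $\F$, so that $|S|\le|U'_\F|+\theta|\F|$. Given $\mathcal D$, $r$ and the set of tagged nodes, the mean of $\varsigma$ is $\tanh(S\,{\rm artanh}\,\theta)$. Its modulus is at most
\[
\min(1,2\theta|S|)\le2\theta\big(|U'_\F|+\sqrt{|\F|}\big).
\]
Hence $|m_\F|\le2N^{1/200}\,\E\big[|U'_\F|+\sqrt{|\F|}\,\big|\,\mathcal D\big]$. By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
\E\sum_{\F\text{ large}}|m_\F|\le4N^{1/200}\,Q/\sqrt\Delta=o(N).
\]
So these trees contribute at most $N$ with probability $1-o(1)$.

Combine the three cases with \eqref{eq:conc}, and recall that $T\to\infty$. Outside an event of probability $o(1)$, the event $\mathcal E$ forces $(N\sum_\F U_\F^2)^{1/2}\ge NT/4$. By Markov's inequality and \eqref{eq:energy}, this has probability at most $16Q/(NT^2)$, whence \eqref{eq:goal}.

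\end{document}
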